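# The Limits of Normalization in Linear Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lichtenstein, Pnueli and Zuck, and later Chang, Manna and Pnueli, showed that one alternation between strong and weak temporal operators suffices for every property of LTL. Esparza, Rubio and Sickert reduced the cost of this normalization to a single exponential for future formulas. We determine its cost for LTL with past operators, and we settle whether the theorem survives first-order quantification over finite domains.

For Past LTL, with size measured by the number of distinct subformulas, each level of the alternation hierarchy from the third on is exponentially more succinct than its dual. This holds even though the target may nest past and future operators freely. Normalizing a formula of size $s$ to level $k$ costs $2^{\Theta(s/k)}$ in the worst case, for $3\le k\le\varepsilon s/\log s$ and a constant $\varepsilon>0$.

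For first-order LTL over finite ordered domains, no fixed number of alternations suffices. The hierarchy is strict at every level, both with and without past operators. Future formulas regain a normal form with one alternation if the target may use past operators or counting quantifiers. For formulas with past operators, counting does not help.

## 1 Introduction

The safety-progress hierarchy of Manna and Pnueli [15] has only six classes. This is a consequence of the Normalization Theorem, proved for Past LTL by Lichtenstein, Pnueli and Zuck [13] and for future LTL by Chang, Manna and Pnueli [4]. Let $\Sigma_k$, $\Pi_k$ and $\Delta_k$ be the classes of formulas obtained by counting alternations between strong and weak future operators. The theorem says that every formula is equivalent to one in $\Delta_2$. Esparza, Rubio and Sickert [6, 18] gave a syntactic proof for future formulas with a single exponential blow-up, and pointed out that no lower bound was known.

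Their proof uses no automata, which raises a further question. Specifications of parameterized systems and of temporal databases quantify over a finite set of processes or objects. For each size of this set such a specification is a propositional formula, and so it can be normalized. Can it be normalized once for all sizes? The literature leaves the following picture.

- The decomposition behind [6], which goes back to [5], has been extended to past operators in order to construct automata [2, 14]. The exponential normal form of [6] is used in current synthesis pipelines [21].
- Exponential lower bounds follow from known results if the *target* is restricted. For future-only targets one can use the succinctness of past operators [16]. For Boolean combinations of formulas $\mathbf{GF}\alpha$ with $\alpha$ pure past, one can use the size of deterministic automata [10]. Neither argument applies to targets that mix past and future.
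- In first-order temporal logic, past operators add expressive power and Kamp's theorem fails [1, 20]. These results compare different logics and do not concern alternation.
- The until hierarchy is strict for propositional LTL [7], but it counts nesting rather than alternation.

We prove three main results. The size of a formula is its number of distinct subformulas.

1. **The cost of normalizing Past LTL.** For every fixed $k\ge3$ there are $\Pi_k$-formulas of size $O(n)$ whose equivalents in $\Sigma_k$, and hence in $\Delta_{k-1}$, have size $2^{\Omega(n)}$. A matching procedure gives the trade-off between size and alternation, up to a constant factor in the exponent.
2. **The Normalization Theorem fails for first-order LTL.** Over finite domains, $\Sigma_k$ and $\Pi_k$ differ for every $k\ge2$. For the future logic this holds even with a linear order on the domain. For the logic with past it holds even with counting quantifiers and arbitrary rigid relations.
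3. **Two ways to restore it.** Over finite domains with at least two elements, every future first-order formula has a $\Delta_2$ normal form of polynomial size that uses past operators. It also has one that uses counting instead.

On finite ordered domains the alternation hierarchy therefore behaves as follows.

| | without counting | with counting |
|---|---|---|
| future operators only | strict | collapses to $\Delta_2$ |
| future and past operators | strict | strict |

The lower bounds rest on a *Restriction Lemma*. The procedure of [6] simplifies a formula after guessing which of its subformulas hold infinitely often. We let an adversary make this choice. The adversary pads the input with a word in which everything that can happen does happen, and one level of the formula stops carrying information. The difficulty is to do so while spending only one level of the property being defined.

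Removing one level at a time by restrictions is Sipser's strategy for Borel sets and circuits [19]. Limiting the information that crosses a cut in time is the method of [1], and our hard property with past operators is a form of pointer chasing [17].

The paper is structured as follows. Section 2 introduces the logics. Section 3 defines the hierarchy and states the theorems. Section 4 proves the Restriction Lemma. Sections 5 and 6 contain the lower bounds with and without past operators. Section 7 presents the normal forms, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Past LTL

Formulas are in negation normal form:

$$\varphi::=\mathbf{tt}\mid\mathbf{ff}\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf Y\varphi\mid\mathbf Z\varphi\mid\varphi\,\mathbf S\,\varphi\mid\varphi\,\mathbf T\,\varphi .$$

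They are evaluated at positions $i\ge0$ of infinite words. The formula $\mathbf X\alpha$ holds at $i$ if $\alpha$ holds at $i+1$, and $\mathbf Y\alpha$ holds at $i$ if $i>0$ and $\alpha$ holds at $i-1$.

Call a position *decisive* for $\alpha,\beta$ if $\beta$ holds or $\alpha$ fails there. Then $\alpha\,\mathbf U\,\beta$ holds at $i$ if there is a first decisive position $j\ge i$ and $\beta$ holds at $j$. Similarly, $\alpha\,\mathbf S\,\beta$ holds at $i$ if there is a last decisive position $j\le i$ and $\beta$ holds at $j$. This is the usual semantics.

The operators $\mathbf R,\mathbf T,\mathbf Z$ are the duals of $\mathbf U,\mathbf S,\mathbf Y$. We write $\overline\varphi$ for the negation of $\varphi$, obtained by dualizing. We abbreviate

$$\mathbf F\beta=\mathbf{tt}\,\mathbf U\,\beta,\qquad \mathbf G\beta=\mathbf{ff}\,\mathbf R\,\beta,\qquad \mathbf O\beta=\mathbf{tt}\,\mathbf S\,\beta,\qquad \mathbf H\beta=\mathbf{ff}\,\mathbf T\,\beta,\qquad \alpha\,\mathbf M\,\beta=\beta\,\mathbf U\,(\alpha\wedge\beta).$$

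Recall that $\alpha\,\mathbf R\,\beta$ holds iff $\alpha\,\mathbf M\,\beta$ or $\mathbf G\beta$ does. A *future* formula contains none of $\mathbf Y,\mathbf Z,\mathbf S,\mathbf T$.

The *size* of a formula is its number of distinct subformulas, and its *length* is the number of nodes of its syntax tree. Two formulas are *equivalent* if they agree at all positions of all words. They are *initially equivalent* if they agree at position $0$.

A set of formulas is *closed* if it is closed under subformulas and negation. The *closure* of $\varphi$ is the least closed set containing $\varphi$. It has at most twice as many elements as $\varphi$ has subformulas.

### 2.2 First-order LTL

First-order formulas have atoms $P(\vec x)$, $x=y$ and $x<y$, and the quantifiers $\exists$ and $\forall$. They are interpreted over a domain $D=\{0,\dots,n-1\}$ with $n\ge2$. A letter is an interpretation of the predicate symbols over $D$. The domain, its order and the values of variables do not change over time. Equivalence means equivalence for all $n$ and all assignments.

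The logic *with counting* also has the quantifier $\exists^{>\vec z}\vec y$ and its dual, where $\vec y$ and $\vec z$ have the same length. The formula $\exists^{>\vec z}\vec y\,\alpha$ holds if more tuples $\vec y$ satisfy $\alpha$ than there are tuples lexicographically smaller than $\vec z$.

For fixed $n$, a sentence can be *grounded*. Each instance $P(\vec a)$ becomes a proposition, each rigid atom becomes a truth value, and each quantifier becomes a monotone Boolean connective applied to the instances of its body. The result has size polynomial in $n$, and its temporal nesting depth does not depend on $n$.

> **Convention.** In Sections 4–6, propositional formulas may use any monotone Boolean function, of any arity, as a connective.

We use two standard facts about the relation $\equiv_\rho$ of satisfying the same classical first-order sentences of quantifier rank $\rho$ (see [12]).

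- It is preserved by finite and infinite concatenations of labelled linear orders, also with named elements.
- For every finite word $y$ and every $t\ge2^\rho$ we have $y^t\equiv_\rho y^{t+1}$.

## 3 The Alternation Hierarchy

We extend the classes of [4, 6] so that past operators and quantifiers are free of charge.

**Definition 3.1.**

- $\Sigma_0=\Pi_0$ consists of the formulas without temporal operators.
- $\Sigma_{k+1}$ is the closure of $\Pi_k$ under all connectives, quantifiers and operators except $\mathbf R$.
- $\Pi_{k+1}$ is the closure of $\Sigma_k$ under all connectives, quantifiers and operators except $\mathbf U$.
- $\Delta_k$ is the closure of $\Sigma_k\cup\Pi_k$ under connectives and quantifiers.

Negation exchanges $\Sigma_k$ and $\Pi_k$, and $\Delta_k\subseteq\Sigma_{k+1}\cap\Pi_{k+1}$. All classes are closed under subformulas and preserved by grounding. A $\mathbf U$-formula in $\Sigma_k\cup\Pi_k$ belongs to $\Sigma_k$. The normal forms of [4], [6] and [13] all lie in $\Delta_2$.

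**Theorem 3.2 (Past LTL).**

1. There is $n_0$ such that for all $n\ge n_0$ and $3\le k\le2^{n/3}$, some $\Pi_k$-formula of size $O(kn)$ is not initially equivalent to any $\Sigma_k$-formula of size at most $2^{n/3}$. This holds even if the latter may use arbitrary monotone connectives.
2. Every formula of size $s$ is equivalent to a $\Delta_2$-formula of size $2^{O(s)}$. For every $k\ge3$, it is equivalent to a $\Delta_{k-1}$-formula of size $s\cdot2^{O(\lceil s/k\rceil)}$.

Taking $n$ proportional to $s/k$ in part 1 gives the following consequence. There is $\varepsilon>0$ such that, for large $s$ and $3\le k\le\varepsilon s/\log s$, the worst-case cost of translating formulas of size at most $s$ into $\Sigma_k$ is $2^{\Theta(s/k)}$.

**Theorem 3.3 (Hierarchy Theorem).** Let $k\ge2$. Over finite domains:

1. Some future $\Pi_k$-sentence is not initially equivalent to any future $\Sigma_k$-sentence without counting.
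2. Some $\Pi_k$-sentence with past operators is not initially equivalent to any $\Sigma_k$-sentence, even one with past operators, counting and arbitrary rigid relations.

Both witnesses use one variable and predicates of arity at most one. They use neither order nor counting.

**Theorem 3.4 (First-order normal forms).** Over finite domains with at least two elements, every future first-order formula $\varphi$ is equivalent to a formula

$$\exists\vec z\,(\sigma\wedge\mathbf G\gamma),\qquad \sigma\in\Sigma_2,\quad\gamma\in\Sigma_1,$$

of size polynomial in the size of $\varphi$. This formula can be chosen in either of two ways:

1. with past operators, and with order or counting only if $\varphi$ uses them; or
2. with counting and without past operators.

## 4 Restrictions

### 4.1 Cuts

Fix a finite closed set $\Psi$ of propositional formulas. The *label* of a position is the set of formulas of $\Psi$ that hold there.

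A *cut* $x\mid w$ splits an infinite word into a nonempty prefix $x$ and a suffix $w$. Its *interface* is the pair of labels of the last position of $x$ and the first position of $w$. A formula *occurs in* $x\mid w$ if, in the word $xw$, it holds at some position of $w$.

**Lemma 4.1.**

1. The labels inside a factor of a word are determined by that factor and the interfaces at its ends. For a prefix or an infinite suffix there is only one such interface.
2. There are a congruence $\sim$ on nonempty finite words and a number $\pi\ge1$, with $\pi$ depending only on the temporal depth of $\Psi$, such that:
   - $y^t\sim y^\pi$ for all $y$ and all $t\ge\pi$;
   - the interface of $x\mid y_1y_2\cdots$, and the set of formulas of $\Psi$ that occur in it, depend only on the $\sim$-classes of $x,y_1,y_2,\dots$

*Proof.* (1) Use induction on formulas. The value of $\mathbf X\alpha$ or $\mathbf Y\alpha$ is read from a neighbouring position, which lies in the factor or in an interface. The value of $\alpha\,\mathbf U\,\beta$ is read from the next decisive position of the factor. If there is none, it equals the value just after the factor, or is false if the factor is an infinite suffix. The case of $\mathbf S$ is symmetric, and the remaining operators are duals.

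(2) Let $d$ be the temporal depth, and mark the positions of $x$ by a new predicate. Each fact in question is expressed by a first-order sentence of rank at most $\rho=2d+2$. Take $\equiv_\rho$ for $\sim$, and $\pi=2^\rho$. ∎

### 4.2 Locality

Let $\mathcal P$ and $\mathcal B$ be finite sets of nonempty finite words, called *prefixes* and *blocks*. Consider all words $p\,b_1b_2\cdots$ with $p\in\mathcal P$ and $b_i\in\mathcal B$.

**Definition 4.2.** The set $\Psi$ is *local on* $(\mathcal P,\mathcal B)$ if, in these words, the labels inside the prefix depend only on the prefix, and the labels inside a block depend only on that block.

For a closed set $\Phi$ we write $\Phi_j=\Phi\cap(\Sigma_j\cup\Pi_j)$. This set is again closed, and $\Phi_0$ is always local.

**Lemma 4.3.** Let $\Phi_j$ be local on $(\mathcal P,\mathcal B)$, and fix $p\in\mathcal P$. For $\psi\in\Phi$ and $i\ge0$, let $[\psi]_i\subseteq\mathcal B^\omega$ be the set of block sequences such that $\psi$ holds at position $i$ of $p\,b_1b_2\cdots$.

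1. If $\psi\in\Sigma_{j+1}$, then $[\psi]_i$ is open in the product topology.
2. If $\psi\in\Sigma_{j+2}$, then $[\psi]_i$ is a countable union of closed sets.

*Proof.* For $\psi\in\Phi_j$, membership in $[\psi]_i$ depends on finitely many blocks, so $[\psi]_i$ is open. Every connective and every operator other than $\mathbf R$ acts on these sets by finite intersections and countable unions. This proves (1). By negation, the formulas of $\Phi\cap\Pi_{j+1}$ give closed sets, and the same induction proves (2). ∎

By the Baire category theorem, the set of binary sequences with infinitely many ones is not a countable union of closed sets (cf. [11]). Hence:

**Corollary 4.4.** Let $\Phi$ be the closure of $\chi\in\Sigma_{m+2}$, and let $\Phi_m$ be local on $(\{p\},\{b_0,b_1\})$ with $b_0\neq b_1$. Then it is impossible that, for all $\xi\in\{0,1\}^\omega$, the word $p\,b_{\xi_1}b_{\xi_2}\cdots$ satisfies $\chi$ iff $\xi$ has infinitely many ones.

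### 4.3 The Restriction Lemma

Consider the formula $a\,\mathbf U\,b$ and the blocks $\emptyset$, $\{a\}$ and $\{b\}$. The value of the formula in a block $\{a\}$ can depend on blocks arbitrarily far away. There are two ways to prevent this. We can discard the block $\{b\}$, so that the formula is always false. Or we can surround every block with copies of $\{b\}$, so that the formula is decided within the padded block. The next lemma makes such a choice for many nested formulas at once.

The *triggers* of $\Psi$ are the formula $\beta$ for each $\alpha\,\mathbf U\,\beta\in\Psi$, and the formulas $\beta$ and $\overline\alpha$ for each $\alpha\,\mathbf S\,\beta\in\Psi$.

**Lemma 4.5 (Restriction Lemma).** Let $p,e$ be nonempty words with $pe\sim p$ and $ee\sim e$. Let $\mathcal B$ be a finite set of words, and put

$$\mathcal C=\{e\}\cup\{e\,b\,e: b\in\mathcal B\}.$$

Let $c$ be a concatenation of words of $\mathcal C$ that uses each of them at least once. If every trigger that occurs in $p\mid c^\omega$ also occurs in $p\mid e^\omega$, then $\Psi$ is local on $(\{p\},\mathcal C)$.

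*Proof.* Consider the words $p\,y_1y_2\cdots$ with $y_i\in\mathcal C$. Call the cuts after $p$ and after each $y_i$ *main cuts*. Let $\tau$ be the interface of $p\mid e^\omega$. We prove that every main cut has interface $\tau$. Locality then follows from Lemma 4.1(1).

We show agreement with $\tau$ on $\psi\in\Psi$ by induction on the height of $\psi$. Let $\Theta$ consist of the proper subformulas of $\psi$ and their negations. By the induction hypothesis and Lemma 4.1(1), $\Theta$ is local on $(\{p\},\mathcal C)$.

Let $x\mid w$ be a main cut. We have $xe\sim x$, and $ey\sim y$ for every $y\in\mathcal C$. So $x\mid w$ has the same interface as $xee\mid eew$. Likewise, $pee\mid e^\omega$ has interface $\tau$. In these two words, the four copies of $e$ around the cut carry the same letters and the same $\Theta$-labels. This settles literals, connectives, $\mathbf X$ and $\mathbf Y$. By duality, it remains to treat $\psi=\alpha\,\mathbf U\,\beta$ and $\psi=\alpha\,\mathbf S\,\beta$.

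Suppose first that the block $e$ contains a decisive position for $\alpha,\beta$. Then the value of $\psi$ on either side of the cut is determined inside the four copies, and we are done.

Suppose now that it contains none. Then neither $\beta$ nor $\overline\alpha$ occurs in $p\mid e^\omega$.

- Let $\psi=\alpha\,\mathbf U\,\beta$. By hypothesis, $\beta$ does not occur in $p\mid c^\omega$. Since $\Theta$ is local, $\beta$ is false throughout every block of $\mathcal C$. So $\psi$ is false on both sides of the cut, in both words.
- Let $\psi=\alpha\,\mathbf S\,\beta$. By the same argument, no block of $\mathcal C$ contains a decisive position. So on both sides of the cut, $\psi$ has the value that it has at the end of $p$. That value is determined by the $\Theta$-labels of $p$, which are the same in both words. ∎

## 5 Lower Bounds I: Formulas with Past Operators

In our hard property, the beginning of the word stores a function $f$ with exponentially many entries. The limit behaviour of the word determines an argument $K_1$. The value $f(K_1)$ selects some of the positions, the limit behaviour of these positions determines the next argument $K_2$, and so on.

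### 5.1 The formulas

Let $k=m+2$ with $m\ge0$. We use unary predicates $\mathit{key}_j,\mathit{val}_j$ for $0\le j\le m$, and a nullary predicate $\mathit{ok}$. Put $\nu_0=\mathbf{tt}$, and for $1\le j\le m$ put

$$\begin{aligned}
\theta_j(x)&=\mathbf{FG}\big(\overline{\nu_{j-1}}\vee\mathit{key}_j(x)\big),\\
\lambda_j(x)&=\mathbf O\big(\mathit{val}_0(x)\wedge\forall x\,(\neg\mathit{key}_0(x)\vee\theta_j(x))\big),\\
\nu_j&=\nu_{j-1}\wedge\forall x\,\big(\neg\mathit{val}_j(x)\vee\lambda_j(x)\big).
\end{aligned}$$

By induction $\nu_j\in\Sigma_{j+1}$. Hence

$$\varphi_k=\mathbf{GF}(\nu_m\wedge\mathit{ok})\in\Pi_k .$$

Let $\varphi_{k,n}$ be the grounding of $\varphi_k$ on a domain of size $n$, written with binary connectives. It has size $O(kn)$. For $k=3$ it has length $O(n^2)$.

**Proposition 5.1.** There is $n_0$ such that, for $n\ge n_0$ and $2\le k\le2^{n/3}$, no $\Sigma_k$-formula of size at most $2^{n/3}$ is initially equivalent to $\varphi_{k,n}$.

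This gives Theorem 3.2(1). It also gives Theorem 3.3(2), because the groundings of a fixed sentence have polynomial size. The rest of the section proves the proposition.

Suppose that $\chi$ is such a formula. Let $\Phi$ be its closure, and let $q=|\Phi|\le2^{n/3+1}$. A *pointer* is a subset of $D$ with $\lfloor n/2\rfloor$ elements. There are $N\ge2^n/(n+1)$ pointers, and none properly contains another. For large $n$ we have

$$(2q+1)(q+1)\le N/2\qquad\text{and}\qquad(2N^24^q)^m<2^{N-1}.\tag{1}$$

A *table* is a function $f$ from pointers to pointers. The word $u_f$ has one letter for each pointer $K$. In this letter $\mathit{key}_0=K$, $\mathit{val}_0=f(K)$, and all other predicates are empty or false.

In a *tail letter*, $\mathit{key}_0$ and $\mathit{val}_0$ are empty, the other unary predicates are pointers, and $\mathit{ok}$ is arbitrary.

### 5.2 Removing one level

We proceed in $m$ rounds. After $j$ rounds we have chosen:

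- pointers $K_1,V_1,\dots,K_j,V_j$;
- a set $\mathcal F_j$ of tables;
- possibly empty words $v_j,\sigma_j,\sigma_j'$ of tail letters.

A tail letter is *$j$-live* if $\mathit{key}_i=K_i$ and $\mathit{val}_i=V_i$ for all $1\le i\le j$. Put $\mathcal B_j=\{\sigma_j\,a\,\sigma_j': a\text{ is }j\text{-live}\}$. We maintain three invariants.

- **(a)** Every $f\in\mathcal F_j$ satisfies $f(K_i)=V_i$ for $1\le i\le j$, and $|\mathcal F_j|\ge N^N(2N^24^q)^{-j}$.
- **(b)** $\Phi_j$ is local on $(\{u_fv_j:f\in\mathcal F_j\},\mathcal B_j)$.
- **(c)** For every letter of $\sigma_j\sigma_j'$ there is $1\le i\le j$ such that the letter is $(i-1)$-live, has $\mathit{key}_i=K_i$, and is not $i$-live.

Initially $\mathcal F_0$ contains all tables and the three words are empty. Now let $j<m$. In this round, labels, interfaces and $\sim$ refer to $\Psi=\Phi_{j+1}$.

A *fact* about a cut is the statement that a given formula of $\Phi\cap\Sigma_{j+1}$ holds on a given side of the cut. There are at most $2q$ facts, and their truth values determine the interface. By (b) and Lemma 4.3, a true fact is forced by finitely many blocks.

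**Step 1: Hiding the table.** We build $v\in\mathcal B_j^*$, starting from the empty word. We go through all pairs consisting of a table $f\in\mathcal F_j$ and a fact about the cut after $u_fv_j$. If some block sequence beginning with $v$ makes the fact true, we extend $v$ so that it forces the fact.

At the end, for each $f$, the interface of $u_fv_j\mid vw$ is the same for all $w\in\mathcal B_j^\omega$. Some interface is shared by a set $\mathcal F'\subseteq\mathcal F_j$ with $|\mathcal F'|\ge4^{-q}|\mathcal F_j|$. Lemma 4.1(1) gives:

> $(*)$ In the words $u_fv_jvw$ with $f\in\mathcal F'$ and $w\in\mathcal B_j^\omega$, the labels inside $u_fv_j$ do not depend on $w$, and the labels inside $vw$ do not depend on $f$.

**Step 2: Choosing the argument.** Call a pair $(K,V)$ *frequent* if at least $|\mathcal F'|/(2N^2)$ tables of $\mathcal F'$ map $K$ to $V$. At least half of the tables of $\mathcal F'$ use only frequent pairs.

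If every $K$ belonged to at most $N/2$ frequent pairs, we would have $|\mathcal F'|\le2(N/2)^N$. This contradicts (a) and (1). So there are a pointer $K_{j+1}$ and distinct pointers $V^1,\dots,V^L$, with $L>N/2$, such that every pair $(K_{j+1},V^t)$ is frequent.

**Step 3: Finding a value that the formula does not notice.** For $1\le t\le L$, let $\mathcal B^t\subseteq\mathcal B_j$ consist of the blocks whose live letter has

$$\mathit{key}_{j+1}=K_{j+1}\qquad\text{and}\qquad\mathit{val}_{j+1}\in\{V^1,\dots,V^t\}.$$

Let $e_1$ be the $\pi$-th power of a block of $\mathcal B^1$. For $t<L$, let $c_t$ be the concatenation of $e_t$ and all words $e_t\,b\,e_t$ with $b\in\mathcal B^{t+1}$, and put $e_{t+1}=c_t^\pi$.

Each $e_t$ is a concatenation of blocks of $\mathcal B^t$, and $e_te_t\sim e_t$. For $t\le t'$, the word $e_{t'}$ begins and ends with $e_t$. Therefore

$$e_te_{t'}\sim e_{t'}\sim e_{t'}e_t .$$

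Fix $f_0\in\mathcal F'$ and put $p=u_{f_0}v_j\,v\,e_L$. Then $pe_t\sim p$ for every $t$. Let $\tau_t$ be the set of true facts about $p\mid e_t^\omega$. Let $\Lambda_t$ be the set of formulas of $\Psi$ that occur in this cut.

*Claim 1.* $\tau_t\subseteq\tau_{t+1}$.

A fact in $\tau_t$ is forced by $e_t^h$ for some $h$. So it is true of $p\mid e_t^h\,e_{t+1}^\omega$. Since $e_t^he_{t+1}\sim e_{t+1}$, it belongs to $\tau_{t+1}$.

*Claim 2.* If $\tau_t=\tau_{t+1}$, then $\Lambda_t\subseteq\Lambda_{t+1}$.

In $p\,e_t^\omega$, every copy of $e_t$ after $p$ lies between two cuts whose set of true facts is $\tau_t$. In $p\,e_t\,e_{t+1}^\omega$, the displayed copy of $e_t$ lies between two cuts whose set of true facts is $\tau_{t+1}$. By Lemma 4.1(1), all these copies carry the same labels. So every formula of $\Lambda_t$ occurs in $p\mid e_t\,e_{t+1}^\omega$. By Lemma 4.1(2), it occurs in $p\mid e_{t+1}^\omega$.

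The claims show that the pairs $(|\tau_t|,|\Lambda_t|)$ are lexicographically nondecreasing. They take at most $(2q+1)(q+1)<L$ values, so two consecutive pairs are equal. For this $t$ we have $\tau_t=\tau_{t+1}$ and $\Lambda_t=\Lambda_{t+1}$.

Since $c_t^\omega=e_{t+1}^\omega$, the Restriction Lemma applies to $p$, $e_t$ and $\mathcal B^{t+1}$. We put

$$V_{j+1}=V^{t+1},\qquad\mathcal F_{j+1}=\{f\in\mathcal F':f(K_{j+1})=V_{j+1}\},$$

$$v_{j+1}=v_j\,v\,e_L,\qquad\sigma_{j+1}=e_t\,\sigma_j,\qquad\sigma_{j+1}'=\sigma_j'\,e_t .$$

Invariant (a) holds because $(K_{j+1},V_{j+1})$ is frequent. The Restriction Lemma gives locality for the prefix $p$, and $(*)$ transfers it to all tables of $\mathcal F'$. This proves (b). Invariant (c) holds because the live letters used in $e_t$ have $\mathit{key}_{j+1}=K_{j+1}$ and $\mathit{val}_{j+1}\ne V^{t+1}$.

### 5.3 The contradiction

Choose $f\in\mathcal F_m$. There are exactly two $m$-live letters: $a_0$, in which $\mathit{ok}$ is false, and $a_1$, in which it is true. Put $b_i=\sigma_m\,a_i\,\sigma_m'$ and consider a word $u_fv_m\,b_{\xi_1}b_{\xi_2}\cdots$.

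We show by induction on $j$ that, after the prefix $u_fv_m$, the formula $\nu_j$ holds exactly at the $j$-live letters. This is clear for $j=0$.

For $j\ge1$, invariant (c) shows that every $(j-1)$-live letter after the prefix has $\mathit{key}_j=K_j$. There are infinitely many such letters. So $\theta_j$ defines the set $K_j$ at every position. Since pointers are incomparable, $\lambda_j$ defines $f(K_j)=V_j$ at every position after $u_f$. Thus $\nu_j$ holds at a position after the prefix iff its letter is $(j-1)$-live and $\mathit{val}_j\subseteq V_j$. This says that the letter is $j$-live.

No letter of $\sigma_m\sigma_m'$ is $m$-live. Hence the word satisfies $\varphi_{k,n}$ iff $\xi$ has infinitely many ones. Together with (b), this contradicts Corollary 4.4. ∎

## 6 Lower Bounds II: Future First-Order Formulas

A future formula cannot consult a table stored in the past, and by Theorem 3.4 the next lower bound must exploit the absence of counting. We show that whenever a subformula can be made true, it can be made true by a word that involves only a bounded number of new domain elements.

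### 6.1 The formulas

Let $k=m+2$. We use unary predicates $P_1,\dots,P_m$ and a nullary predicate $\mathit{ok}$. We write a letter as $(A_1,\dots,A_m,o)$, where $A_j\subseteq D$ interprets $P_j$ and $o$ interprets $\mathit{ok}$. Put $\mu_0=\mathbf{tt}$ and

$$\mu_j=\mu_{j-1}\wedge\forall x\,\big(P_j(x)\vee\mathbf G(\overline{\mu_{j-1}}\vee\neg P_j(x))\big).$$

So $\mu_j$ selects those $\mu_{j-1}$-positions whose $j$-th set includes the $j$-th sets of all later $\mu_{j-1}$-positions. We have $\mu_j\in\Pi_j$, and so

$$\psi_k=\mathbf{GF}(\mu_m\wedge\mathit{ok})\in\Pi_k .$$

We prove that $\psi_k$ witnesses Theorem 3.3(1).

### 6.2 Small subsets

Let $\mathfrak D^g_n$ be the structure $(D,<)$ with a unary predicate for each residue class modulo $g$. When a set $I\subseteq D$ is adjoined to a structure, its elements are named in increasing order.

The next lemma is an elementary case of the way order logic collapses on sparse sets (cf. [3]).

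**Lemma 6.1.** Fix $g,r,\rho\ge1$ and put $g'=g(2^\rho+1)$. A *configuration* is a triple $(n,\vec a,I)$, where $n$ is a multiple of $g'$, $\vec a\in D^r$, and $I\subseteq D$ consists of multiples of $g'$.

Every set $\mathcal S$ of configurations has a finite subset $\mathcal S_0$ with the following property. For every $(n,\vec a,I)\in\mathcal S$ there are $(n_0,\vec a_0,I_0)\in\mathcal S_0$ and $I'\subseteq I$ with $|I'|=|I_0|$ such that

$$(\mathfrak D^g_n,\vec a,I')\equiv_\rho(\mathfrak D^g_{n_0},\vec a_0,I_0).$$

*Proof.* Split $D$ into *cells* of $g'$ consecutive elements. Each cell consists of $2^\rho+1$ periods of length $g$.

A cell is *special* if it is the first cell, contains an entry of $\vec a$, or immediately follows a cell that contains one. Any other cell is *used* if its first element lies in $I$, and *idle* otherwise.

A maximal run of idle cells is preceded by a cell that contains no entry of $\vec a$. The last $2^\rho$ periods of that cell contain no named element. So deleting the run preserves $\equiv_\rho$.

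After all idle cells have been deleted, the structure is determined by a shape and a vector.

- The *shape* lists the special cells in order. For each, it records the offsets of the entries of $\vec a$ and whether the first element lies in $I$.
- The *vector* records, for each special cell, the number of used cells between it and the next special cell, or the end of the domain.

There are finitely many shapes. By Dickson's lemma, for each shape only finitely many vectors are minimal among those arising in $\mathcal S$. Let $\mathcal S_0$ contain one configuration for each shape and each such minimal vector.

Every configuration of $\mathcal S$ has the same shape as some member of $\mathcal S_0$ whose vector is componentwise no larger. Remove elements of $I$ from used cells until the two vectors are equal. The two structures then become isomorphic when their idle cells are deleted. ∎

### 6.3 Removing one level

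Suppose that a future $\Sigma_k$-sentence $\chi$ without counting is initially equivalent to $\psi_k$. Let $\Phi$ be the closure of its grounding on a domain of size $n$. The number $\pi$ of Lemma 4.1 can be chosen independently of $n$.

The paddings of this section must not themselves help the formula to count. We therefore keep them definable.

A family of finite words, one for each $n$ under consideration, is *$g$-definable* if a single first-order interpretation produces the word for $n$ from $\mathfrak D^g_n$. This means that positions are pairs consisting of a tag from a fixed finite set and a tuple over $D$ of fixed length. Fixed first-order formulas say which pairs are positions, how they are ordered, and whether $P_i(x)$ or $\mathit{ok}$ holds at a position.

Definability is preserved by concatenation and by replacing $g$ with a multiple. It is also preserved by concatenating a uniformly definable word over a definable set of parameter tuples, in lexicographic order: the parameters become part of the position.

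We again proceed in $m$ rounds. After $j$ rounds we have a number $g_j$ and finite sets $B_1,\dots,B_j\subseteq\mathbb N$, all independent of $n$.

- A number $n\ge2$ is *$j$-suitable* if it is a multiple of $g_j$ and $D$ includes $B_1,\dots,B_j$.
- A letter is *$j$-live* if $A_i=B_i$ for $i\le j$, and $A_i$ consists of multiples of $g_j$ for $i>j$.

For each $j$-suitable $n$ we also have words $p_j,\sigma_j,\sigma_j'$. Put $\mathcal B_j=\{\sigma_j\,a\,\sigma_j':a\text{ is }j\text{-live}\}$. We maintain:

- **(a)** $\Phi_j$ is local on $(\{p_j\},\mathcal B_j)$.
- **(b)** For every letter of $\sigma_j\sigma_j'$ there is $1\le i\le j$ with $A_1=B_1,\dots,A_{i-1}=B_{i-1}$ and $A_i\subsetneq B_i$.
- **(c)** $\sigma_j$ and $\sigma_j'$ are $g_j$-definable.

Initially $g_0=1$, the prefix $p_0$ is any letter, and $\sigma_0,\sigma_0'$ are empty. Now let $j<m$.

**Step 1: Patterns.** A *pattern* $Q$ with $t$ variables is a nonempty finite sequence of tuples $(A_{j+1},\dots,A_m,o)$, where each $A_i$ is a subset of $\{y_1,\dots,y_t\}$.

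Let $I\subseteq D$ be a set of $t$ multiples of $g_j$. Substitute its elements for $y_1,\dots,y_t$ in increasing order, and prepend $B_1,\dots,B_j$ to each tuple. This gives a sequence of $j$-live letters. Let $Q[I]$ be the concatenation of their blocks. We say that $Q[I]$ is *bounded by* $h$ if, in these live letters, all elements of the component $A_{j+1}$ are at most $h$.

*Claim.* There is $\rho\ge1$ with the following property. For every pattern $Q$ and every subformula $\beta(\vec x)$ of $\chi$ or $\overline\chi$, the statement

$$Q[I]\text{ is bounded by }h,\text{ and }\beta(\vec a)\text{ holds somewhere in }Q[I]^\omega\tag{2}$$

is expressed in $(\mathfrak D_n^{g_j},\vec a,h,I)$ by a first-order sentence of rank at most $\rho$ that does not depend on $n$.

To see this, put $W=Q[I]$. A future formula has the same value at positions of $W^\omega$ that are congruent modulo $|W|$. The first decisive position, if there is one, lies fewer than $|W|$ steps ahead. So the semantic clauses can be read on the cyclically ordered positions of $W$. They give a formula with quantifiers over $D$ and over positions, whose nesting depth depends only on $\chi$.

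By (c), a position of $W$ is given by the index of a block, a tag, and a tuple over $D$ of bounded length. A quantifier over positions therefore becomes a finite disjunction or conjunction, followed by boundedly many quantifiers over $D$. Each atomic formula becomes one of the following:

- a truth value or a rigid atom;
- a formula from the interpretations in (c);
- the definition of one of the fixed sets $B_i$;
- a disjunction of equalities $x=y_l$.

Boundedness by $h$ needs no quantifiers. Thus $Q$ affects the size of the sentence, but its rank stays bounded. This proves the claim.

**Step 2: Finitely many patterns suffice.** Put $g_{j+1}=g_j(2^\rho+1)$. For each $\beta$, consider the configurations $(n,(\vec a,h),I)$, with $n$ being $j$-suitable, for which some pattern satisfies (2). Apply Lemma 6.1 to this set, and choose one such pattern for each member of $\mathcal S_0$.

Let $\mathcal Q$ be the finite set of all patterns chosen, together with one pattern without variables. By the claim, we have:

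> $(**)$ If some pattern satisfies (2) for a configuration $(n,(\vec a,h),I)$ with $n$ being $j$-suitable, then some pattern of $\mathcal Q$ satisfies (2) for $(n,(\vec a,h),I')$, for some $I'\subseteq I$.

**Step 3: The padding.** Let $t$ be the largest number of variables of a pattern in $\mathcal Q$. Put

$$h=t\,g_{j+1},\qquad B_{j+1}=\{0,\,g_{j+1},\,2g_{j+1},\dots,h\}.$$

Let $n$ be $(j+1)$-suitable, and let $I_*$ be the set of all multiples of $g_{j+1}$ in $D$. Let $J$ be the concatenation of the words $Q[I]^\pi$, for all $Q\in\mathcal Q$ and all $I\subseteq I_*$ of the right size such that $Q[I]$ is bounded by $h$. We order these words first by $Q$ and then lexicographically by $I$. Put

$$e=J^\pi,\qquad p_{j+1}=p_j\,e,\qquad\sigma_{j+1}=e\,\sigma_j,\qquad\sigma_{j+1}'=\sigma_j'\,e .$$

Invariant (c) follows from the closure properties of definability. The live letters used in $J$ satisfy $A_{j+1}\subseteq B_{j+1}$ and $|A_{j+1}|\le t<|B_{j+1}|$. This gives (b).

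For (a), we apply the Restriction Lemma to $\Psi=\Phi_{j+1}$, the prefix $p_{j+1}$, the word $e$, and the blocks $\sigma_j\,a\,\sigma_j'$ with $a$ being $(j+1)$-live. The word $c$ of that lemma has the form $Q[I_*]$ and is bounded by $h$. Since $\chi$ is a future formula, every trigger is the right argument $\beta(\vec a)$ of a $\mathbf U$-formula in $\Phi_{j+1}$. Hence every trigger lies in $\Sigma_{j+1}$.

Suppose that $\beta(\vec a)$ occurs in $p_{j+1}\mid c^\omega$. By $(**)$, it holds somewhere in $W^\omega$, for some word $W=Q'[I']$ used in the construction of $J$. The word $e^\omega$ has a suffix $W^\pi w$ with $w\in\mathcal B_j^\omega$.

By invariant (a) for $j$ and Lemma 4.3, $\beta(\vec a)$ occurs in $p_j\mid W^lw$ for some $l\ge\pi$. By Lemma 4.1(2), it occurs in $p_j\mid W^\pi w$. Being a future formula, it then holds somewhere in $W^\pi w$, and so it occurs in $p_{j+1}\mid e^\omega$. The Restriction Lemma now yields (a).

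### 6.4 The contradiction

Choose an $m$-suitable $n$. For $i\in\{0,1\}$ put $a_i=(B_1,\dots,B_m,i)$ and $b_i=\sigma_m\,a_i\,\sigma_m'$. Consider a word $p_m\,b_{\xi_1}b_{\xi_2}\cdots$.

We show by induction on $j$ that, after $p_m$, the formula $\mu_j$ holds exactly at the letters with $A_1=B_1,\dots,A_j=B_j$. By (b) and the induction hypothesis, every $\mu_{j-1}$-position after $p_m$ has $A_j\subseteq B_j$, and infinitely many have $A_j=B_j$. So at such a position, $\mu_j$ holds iff $B_j\subseteq A_j$, that is, iff $A_j=B_j$.

Hence the word satisfies $\psi_k$ iff $\xi$ has infinitely many ones. Together with (a), this contradicts Corollary 4.4, and Theorem 3.3(1) is proved. ∎

## 7 Normal Forms

We derive Theorems 3.2(2) and 3.4 from one construction. As in [5, 6], we guess the limit behaviour of the word and use it to approximate every subformula in $\Sigma_1$. On a finite domain the guess consists of relations, which a first-order formula cannot quantify over. The new point is that a few domain elements suffice to describe them.

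Fix a formula $\varphi$ with closure $\Phi$. In the first-order case, let $\vec x$ be a nonempty tuple that lists all its variables. We say that something holds *late* if it holds at all but finitely many positions.

### 7.1 From approximations to normal forms

An *approximation* assigns to each $\psi\in\Phi$ a formula $\psi^+\in\Sigma_1$, subject to

$$(\alpha\,\mathbf U\,\beta)^+=\alpha^+\,\mathbf U\,\beta^+ .$$

These formulas may contain *parameters* $\vec z$. The parameters are fresh variables in the first-order case, and truth values in the propositional case. Let $\psi^-\in\Pi_1$ be the negation of $\overline\psi^{\,+}$.

On a given word, a value of $\vec z$ is *good for* $\psi$ if, for all values of $\vec x$:

- **(i)** $\psi^+\vee\overline\psi^{\,+}$ holds at every position;
- **(ii)** $\psi^+\leftrightarrow\psi$ and $\overline\psi^{\,+}\leftrightarrow\overline\psi$ hold late.

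**Lemma 7.1.** Suppose that every word has a value of $\vec z$ that is good for all of $\Phi$. Then $\varphi$ is equivalent to $\exists\vec z\,(\varphi^*\wedge\mathbf G\gamma)$, for some $\varphi^*\in\Sigma_2$ and $\gamma\in\Sigma_1$. Their size is polynomial in the sizes of $\varphi$ and of the approximation. They use past operators, order or counting only if $\varphi$ or the approximation does.

*Proof.* Let

$$\gamma_0=\bigwedge_{\psi\in\Phi}\forall\vec x\,\big(\psi^+\vee\overline\psi^{\,+}\big).$$

Put $\gamma=\gamma_0$ if $\varphi$ is a future formula, and $\gamma=\mathbf H\gamma_0$ otherwise.

For $\psi\in\Phi$ we define a one-step unfolding $\mathit{unf}(\psi)\in\Pi_1$:

| $\psi$ | $\mathit{unf}(\psi)$ |
|---|---|
| $\alpha\,\mathbf U\,\beta$ | $\mathbf{tt}$ |
| $\alpha\,\mathbf R\,\beta$ | $\beta^-\wedge(\alpha^-\vee\mathbf X\psi^-)$ |
| $\alpha\,\mathbf S\,\beta$ | $\beta^-\vee(\alpha^-\wedge\mathbf Y\psi^-)$ |
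| $\alpha\,\mathbf T\,\beta$ | $\beta^-\wedge(\alpha^-\vee\mathbf Z\psi^-)$ |
| literal or constant | $\psi$ |
| any other formula | $\psi$ with each immediate subformula $\alpha$ replaced by $\alpha^-$ |

Put

$$\mathit{Loc}=\mathbf G\bigwedge_{\psi\in\Phi}\forall\vec x\,\big(\overline{\psi^+}\vee\mathit{unf}(\psi)\big)\in\Pi_1 .$$

The formula $\psi^*\in\Sigma_2$ is defined homomorphically, except that

$$(\alpha\,\mathbf R\,\beta)^*=\big(\alpha^*\vee(\mathit{Loc}\wedge\mathit{Init}_\beta\wedge\mathbf G\beta^-)\big)\,\mathbf M\,\beta^*,\qquad\mathit{Init}_\beta=\bigwedge_{\chi}\forall\vec x\,\big(\overline{\chi^+}\vee\chi^*\big).$$

Here $\chi$ ranges over the subformulas of $\beta$, including $\beta$ itself. The claims about classes, size and operators are immediate.

*Soundness.* Suppose that $\mathbf G\gamma$ holds at position $i$ for some value of $\vec z$. If $\varphi$ is a future formula, we consider only positions from $i$ on. Otherwise we consider all positions. At these positions, $\chi^-$ implies $\chi^+$ for every $\chi\in\Phi$.

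We prove by induction on $\psi$ that $\psi^*$ implies $\psi$. Only the case $\psi=\alpha\,\mathbf R\,\beta$ needs an argument. It suffices to show that if $\mathit{Loc}\wedge\mathit{Init}_\beta\wedge\mathbf G\beta^-$ holds at a position $j$, then so does $\mathbf G\beta$.

For this we show, by an inner induction on the subformulas $\chi$ of $\beta$, that $\chi^+$ implies $\chi$ at all positions $l\ge j$ and for all $\vec x$. For $l=j$ this follows from $\mathit{Init}_\beta$ and the outer induction hypothesis. For $\mathbf U$-formulas it follows from the definition of an approximation and the inner induction hypothesis.

In every other case, suppose that $\chi^+$ holds at $l>j$. Then $\mathit{Loc}$ gives $\mathit{unf}(\chi)$ at $l$. In this formula we may replace each superscript $-$ by $+$. By the inner induction hypothesis we may then drop the superscripts of the proper subformulas of $\chi$.

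This proves $\chi$ directly unless $\chi$ is an $\mathbf S$-, $\mathbf T$- or $\mathbf R$-formula. For $\mathbf S$ and $\mathbf T$ we conclude by induction on $l$. For $\mathbf R$ we use that release is the greatest solution of its unfolding.

Thus $\mathbf G\beta^-$ implies $\mathbf G\beta^+$, which implies $\mathbf G\beta$, at position $j$.

*Completeness.* Take a good value of $\vec z$. Then $\mathbf G\gamma$ holds by (i). Since the domain is finite, there is a position after which $\chi^+$, $\chi^-$ and $\chi$ agree for all $\chi\in\Phi$ and all $\vec x$. So $\mathit{Loc}$ holds late.

We prove by induction on $\psi$ that $\psi$ implies $\psi^*$ at every position. Suppose that $\alpha\,\mathbf R\,\beta$ holds at some position. If $\alpha\,\mathbf M\,\beta$ holds there, we apply the induction hypothesis. Otherwise $\mathbf G\beta$ holds, and so $\beta^*$ holds from this position on. The formulas $\mathit{Loc}$ and $\mathbf G\beta^-$ hold late, and so does $\mathit{Init}_\beta$, by the induction hypothesis. Hence $(\alpha\,\mathbf R\,\beta)^*$ holds.

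The equivalence holds for every value of $\vec x$. So any variable of $\vec x$ that is free in the result but not in $\varphi$ can be added to $\vec z$. ∎

### 7.2 Constructing approximations

Unless stated otherwise, $\psi^+$ is defined homomorphically. For $\psi=\alpha\,\mathbf R\,\beta$ we put

$$\psi^+=(\alpha^+\vee\mathit{lim}_\psi)\,\mathbf M\,\beta^+,$$

where $\mathit{lim}_\psi\in\Sigma_1$ has parameters of its own. We choose the values of the parameters by induction on the height of formulas.

Literals, connectives, quantifiers, $\mathbf X$, $\mathbf Y$ and $\mathbf Z$ preserve goodness. For (i) this follows from monotonicity and duality, and for (ii) from the finiteness of the domain. The next lemma treats $\mathbf R$ and $\mathbf U$.

**Lemma 7.2.** Let $\psi=\alpha\,\mathbf R\,\beta$. Suppose that the parameters are good for $\alpha$ and $\beta$, and that $\mathit{lim}_\psi\leftrightarrow\mathbf{FG}\beta$ holds late for all $\vec x$. Then they are good for $\psi$ and $\overline\psi$.

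*Proof.* For (ii), if $\mathbf{FG}\beta$ holds, then $\psi$ and $\psi^+$ both hold late. If it fails, then $\psi$ agrees with $\alpha\,\mathbf M\,\beta$, and $\mathit{lim}_\psi$ is false late. The claim for $\overline\psi=\overline\alpha\,\mathbf U\,\overline\beta$ is immediate.

For (i), fix a position $i$. Let $l\ge i$ be the first position where $\beta^+$ fails or $\alpha^+\vee\mathit{lim}_\psi$ holds. It exists, because either $\beta^+$ fails infinitely often or $\mathit{lim}_\psi$ holds late. At the positions from $i$ to $l-1$, both $\beta^+$ and $\overline\alpha^{\,+}$ hold. If $\beta^+$ holds at $l$, then $\psi^+$ holds at $i$. Otherwise $\overline\beta^{\,+}$ holds at $l$, and so $\overline\psi^{\,+}$ holds at $i$. ∎

**Proof of Theorem 3.4.** Let $\psi=\alpha\,\mathbf R\,\beta$, and suppose that good parameters for $\alpha$ and $\beta$ have been chosen. The parameters of $\psi$ are two variables $u,u'$ and a tuple $\vec y$ of the same length as $\vec x$. We write $\overline\beta^{\,+}(\vec y)$ for $\exists\vec x\,(\vec x=\vec y\wedge\overline\beta^{\,+})$.

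Let $E$ be the set of values of $\vec x$ that satisfy $\mathbf{FG}\beta$. In both constructions, $\mathit{lim}_\psi$ has the conjunct $u=u'$. If $E$ is empty, we choose $u\ne u'$. So assume that $E\ne\emptyset$, and choose $u=u'$.

(1) We use the idea of a latest appearance record [8]. Put

$$\mathit{lim}_\psi=(u=u')\wedge\Big(\mathbf H\beta^+\vee\big(\beta^+\,\mathbf S\,\overline\beta^{\,+}(\vec y)\big)\Big).$$

For every tuple in $E$, the formula $\overline\beta^{\,+}$ holds only finitely often. Choose $\vec y\in E$ so that its last occurrence is as late as possible. If it never holds for any tuple of $E$, choose any $\vec y\in E$.

Let $\vec x\in E$. By (i), $\beta^+$ holds at all positions after this last occurrence, or at all positions if there is none. So $\mathit{lim}_\psi$ holds late.

Let $\vec x\notin E$. Then $\beta^+$ fails infinitely often, while $\overline\beta^{\,+}(\vec y)$ holds only finitely often. So $\mathit{lim}_\psi$ is false late.

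(2) We use the idea of inductive counting [9]. Put

$$\mathit{lim}_\psi=(u=u')\wedge\exists^{>\vec y}\,\vec y\,'\,\big(\vec y\,'=\vec x\ \vee\ \mathbf F\,\overline\beta^{\,+}(\vec y\,')\big).$$

Let $\kappa$ be the number of tuples outside $E$. Since $E\neq\emptyset$, we can choose $\vec y$ with exactly $\kappa$ lexicographic predecessors. At late positions, $\mathbf F\,\overline\beta^{\,+}(\vec y\,')$ holds exactly for the tuples outside $E$. The quantifier therefore counts $\kappa+1$ tuples if $\vec x\in E$, and $\kappa$ tuples otherwise.

In both cases Lemma 7.2 applies. The approximation has polynomial size, and Lemma 7.1 completes the proof. ∎

**Proof of Theorem 3.2(2).** Let $\varphi$ be propositional, of size $s$. For $\psi=\alpha\,\mathbf R\,\beta$, let $\mathit{lim}_\psi$ be a Boolean parameter. Its intended value is the truth value of $\mathbf{FG}\beta$.

For an $\mathbf S$- or $\mathbf T$-formula $\psi$, let $\psi'$ be the result of replacing its arguments by their approximations. Put

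$$\psi^+=z_\psi\vee\big(\neg z_{\overline\psi}\wedge\psi'\big),$$

where the intended value of $z_\psi$ is the truth value of $\mathbf{FG}\psi$.

If $z_\psi$ or $z_{\overline\psi}$ is true, then (i) and (ii) are immediate. Otherwise (i) follows from monotonicity and duality. Moreover, $\psi$ then changes its value infinitely often. So the $\mathbf S$-formula among $\psi$ and $\overline\psi$ has infinitely many decisive positions. Its late values are therefore determined by late values of its arguments, which gives (ii).

There are at most $2s$ Boolean parameters. We apply Lemma 7.1 and expand $\exists\vec z$ into a disjunction. This gives an equivalent $\Delta_2$-formula of size $2^{O(s)}$.

Now let $k\ge3$ and $t=\lfloor(k-1)/2\rfloor$. Sort the pairs $\{\psi,\overline\psi\}$ of $\Phi$ by height, and split them into $t$ consecutive layers of at most $\lceil s/t\rceil$ pairs each. Normalize every formula of layer $l$, treating the formulas of lower layers as literals. Then substitute for these literals the normal forms already obtained. This is sound because our normal forms are equivalent at all positions.

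By induction, the substituted formulas lie in $\Delta_{2l-2}\subseteq\Sigma_{2l-1}\cap\Pi_{2l-1}$. So the result lies in $\Delta_{2l}$. Each of the at most $2s$ normalizations adds $2^{O(\lceil s/t\rceil)}$ subformulas. The final formula lies in $\Delta_{2t}\subseteq\Delta_{k-1}$ and has size $s\cdot2^{O(\lceil s/k\rceil)}$. ∎

## 8 Conclusion

For Past LTL, the exponential cost of normalization is unavoidable, and it is incurred already between adjacent levels of the hierarchy. For first-order LTL over finite domains, every instance of a specification has a normal form, but in general no single formula of the same logic provides one for all instances.

The two failures have different causes. A future formula cannot count the objects that recur forever, and either counting or past operators repair this. A formula with past operators can pass information back and forth between the beginning of a word and its limit. Each exchange costs an alternation, whatever monotone connectives and rigid relations are available.

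Our propositional lower bound uses a past operator in the input, so it says nothing about propositional future formulas. We also leave two questions unanswered. First, in terms of the *length* $\ell$ of a Past LTL input, our results place the size of its $\Delta_2$ normal form between $2^{\Omega(\sqrt\ell)}$ and $2^{O(\ell)}$ in the worst case. Second, the proof in Section 6 allows a linear order on the domain. We do not know whether the future hierarchy without counting remains strict in the presence of arbitrary rigid relations.
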